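# When are regression residuals independent? The exact scope of regression-based conditional independence tests

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence test; Regression residual; Additive noise model; Graphical criterion

## Abstract

Regression-based conditional independence (CI) tests replace the hypothesis $X\perp\!\!\!\perp Y\mid Z$ by the independence of two residuals. For general non-linear additive noise models, this replacement rests on a conjecture from 2017. We settle the conjecture and determine what these tests measure. As stated, the conjecture is false: every choice of regular noise densities admits a faithful counterexample. For generic noise it is true for every continuous mechanism with smoothly invertible noise, without faithfulness or additivity, and with arbitrary hidden variables. In fact, zero covariance of the residuals is then equivalent to CI. We also prove that, for generic noise, two residuals on arbitrary sets of regressors are independent exactly when they are functions of disjoint sets of noise variables. For additive noise models this gives a sound and generically complete graphical criterion, which is strictly stronger than $d$-separation. In a generic non-linear chain of $d$ variables, only a fraction of about $2/d$ of the true CI relations have independent residuals.

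## 1. Introduction

Conditional independence (CI) testing is the basic operation of constraint-based causal discovery. For jointly Gaussian variables, it amounts to checking that two regression residuals are uncorrelated. Beyond this case, the regression-based CI test (RCIT) keeps the residuals and replaces correlation by an independence test [5,16,24]. It relies on the equivalence

$$X\perp\!\!\!\perp Y\mid Z\iff X-\mathbb E[X|Z]\ \perp\!\!\!\perp\ Y-\mathbb E[Y|Z].\tag{1}$$

Ren et al. [17] recently developed an RCIT that learns its kernels to maximize the power against the right side of Eq. (1). Such a procedure is a CI test only to the extent that Eq. (1) holds.

The equivalence is immediate when the pair of residuals is independent of $Z$. A causal discovery algorithm, however, tries many conditioning sets, and most do not have this property. For linear non-Gaussian models, the gap is closed by the Darmois–Skitovich theorem: two linear combinations of independent non-Gaussian variables are independent only if they share none of them [3,20,23]. For faithful non-linear additive noise models, Zhang et al. [24] conjectured that independent residuals still imply CI. The conjecture is restated in [17, Sec. 2].

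The non-linear case presents two difficulties. Non-linear functions of the same noise variables can be independent, whatever the noise distribution. Moreover, a residual is not a fixed function of the noise, because the regression function changes with the noise distribution. We handle both by passing to finitely supported noise, where residuals are rational functions of the probabilities, and studying the poles of these functions.

**Contributions.** Our results are the following.

- We disprove the conjecture as stated (Proposition 2) and prove it for every mechanism under generic noise. More strongly, uncorrelated residuals are then equivalent to CI (Theorem 3).
- We characterize all independence relations among regression residuals under generic noise (Theorem 1). The regressor sets may differ, the noise need not be additive, and faithfulness is not assumed.
- We give a graphical criterion for residual independence that covers linear, partially linear, additive and fully non-linear mechanisms (Theorem 2). It identifies the true CI relations that RCIT rejects.
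- We deduce that the PC algorithm remains correct with residual tests, and that a residual independent of its regressors generically certifies that the regression is causal.

**Outline.** Sec. 2 discusses earlier work and Sec. 3 fixes the model. Sec. 4 characterizes residual independence, and Sec. 5 compares it with CI. Sec. 6 treats causal discovery and Sec. 7 concludes. The proofs are in the *Appendix*.

## 2. Related work

Tests based on Eq. (1) were proposed in [5,16,24], and [23] justified them for faithful linear non-Gaussian models. The generalised covariance measure [19] tests only the covariance of the residuals. This is equivalent to CI when the errors are jointly Gaussian and independent of $Z$ [22]. For unrestricted distributions, uncorrelated residuals do not imply CI, and CI does not imply independent residuals [14,19].

Residual independence is also used to identify causal structure. Without hidden variables, [8,13] established identifiability of additive noise models through differential equations. For causal additive models with hidden variables, [9,15] obtained graphical characterizations by *assuming* that two residuals which both depend on one noise variable are dependent [15, Assumption 2]. Theorem 1 proves the version of this assumption for conditional-mean residuals. Sufficient conditions for a regression to be causally well specified are given in [18].

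Our genericity statements follow the tradition of results on typical faithfulness [1,11,21]. The closest earlier work is the theory of structural independence, developed by Garrabrant [6] and Garrabrant et al. [7] for finite spaces and by Mayer [10] in general. It characterizes the CI relations among *fixed* functions of independent variables that hold under all product distributions. Our active set is a form of their conditional history, and the factorization in Lemma 3 and the divisibility argument in *Appendix* E come from [6]. That theory does not cover residuals, which vary with the distribution. Nor does it exclude the cancellation of conditional covariances across values of $Z$.

## 3. Preliminaries

### 3.1. Structural equation models

Let $V=\{1,\dots,d\}$, let $N_1,\dots,N_d$ be independent real noise variables, and let

$$X_v=f_v(X_1,\dots,X_{v-1},N_v),\qquad v\in V.\tag{2}$$

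We fix reference noise densities $q_1^0,\dots,q_d^0$ and make two assumptions throughout.

(i) **Invertible noise.** Each $f_v$ is continuous. In its last argument it maps $\mathbb R$ onto $\mathbb R$ and has a strictly positive, jointly continuous partial derivative.

(ii) **Regular densities.** Each $q_v^0$ is continuous and strictly positive. Under these densities, every $X_v$ has finite moments of all orders.

An additive noise model (ANM) on a directed acyclic graph $G$ is the case $X_v=g_v(X_{\mathrm{pa}(v)})+N_v$. It satisfies (i) for all continuous $g_v$. So do location-scale models with continuous location and continuous positive scale.

From now on, $Z$ and $W$ denote subsets of $V$. For $i\notin Z$, the residual is

$$R_{i|Z}:=X_i-\mathbb E[X_i\mid X_Z].$$

In particular, $R_{i|\emptyset}$ is the centered variable. Any variable that a statement does not mention may be hidden.

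### 3.2. Generic noise

Let $\mathcal B=C_0(\mathbb R)^d$, where $C_0(\mathbb R)$ is the space of continuous functions vanishing at infinity, with the supremum norm. Each $h\in\mathcal B$ defines noise densities $q_v^h\propto e^{h_v}q_v^0$, which again satisfy (ii). The mechanisms stay fixed as $h$ varies.

**Definition 1.** A function $\Phi:\mathcal B\to\mathbb R$ is a *certificate* if it is continuous, real analytic on every affine line, and not identically zero. A property holds *for generic noise* if, for some certificate $\Phi$, it holds under $q^h$ whenever $\Phi(h)\ne0$.

**Proposition 1.** *Finitely many generic properties hold simultaneously for generic noise. A generic property holds on a dense open subset of $\mathcal B$, and with probability one under every Gaussian measure on $\mathcal B$ with full support.*

For example, take Gaussian $q_v^0$ and $h_v=\varepsilon\sum_k2^{-k}\zeta_{vk}\,\mathsf h_k$, where the $\mathsf h_k$ are the Hermite functions and the $\zeta_{vk}$ are independent standard normal variables. For every $\varepsilon>0$, these smooth noise densities have any given generic property almost surely.

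## 4. Independence of regression residuals

### 4.1. The pitfall of relying on faithfulness

The conjecture of [24], in the form given in [17], says that independent residuals imply CI in every faithful non-linear ANM. No condition on the noise alone, such as non-Gaussianity, makes this true.

**Proposition 2 (Counterexample).** *Let $N_1,N_2,N_3$ have any continuous positive densities with finite variances, and let $Q_v$ be their distribution functions. Put $\psi=\tanh$ and*

$$X_1=N_1,\qquad X_2=\psi(X_1)+N_2,$$

$$X_3=\psi(X_1)+\cos\big(2\pi[Q_1(X_1)-Q_2(X_2-\psi(X_1))]\big)+N_3.$$

*This ANM is faithful to its graph. The variables $R_{2|1},R_{3|1},X_1$ are pairwise independent, but $X_2$ and $X_3$ are dependent given $X_1$.*

The construction uses the familiar pairwise independence created by addition modulo one; see [12] for a related example. The point here is that it is compatible with additive noise and faithfulness. Consequently, the exceptional noise distributions in our theorems must be allowed to depend on the mechanisms.

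### 4.2. The source set of a residual

A function *depends on* a coordinate if it takes different values at two points that differ only in that coordinate.

Let $x(\omega)$ be the solution of Eq. (2) for the noise value $\omega\in\mathbb R^d$. By (i), this map has a continuous triangular inverse $n(x)$. Fix $Z$ and put $H=V\setminus Z$. For $u\in\mathbb R^H$ and $z\in\mathbb R^Z$, let $\xi(u,z)$ be the solution when $X_Z$ is set to $z$ by intervention and $N_H=u$. Define

$$\Gamma_v(u,z):=n_v(\xi(u,z)),\qquad v\in Z.$$

These are the noise values that would produce $z$ without intervention. Induction along the equations gives

$$x_Z(\omega)=z\iff\omega_Z=\Gamma(\omega_H,z),\qquad\text{and then}\quad x(\omega)=\xi(\omega_H,z).\tag{3}$$

**Definition 2.** Let $i\notin Z$.

1. Join $a\in H$ to $v\in Z$ whenever $\Gamma_v(\cdot,z)$ depends on $u_a$. The connected components of this graph on $V$ are the *blocks at $z$*.
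2. The *active set* $K_i(z)$ is the union of the blocks containing a coordinate on which $\xi_i(\cdot,z)$ depends.
3. The *profile* of $\omega$, with $z=x_Z(\omega)$, is
$$\pi(\omega):=\Big(K_i(z),\ \big(\Gamma_v(\cdot,z)\big)_{v\in K_i(z)\cap Z},\ \xi_i(\cdot,z)-x_i(\omega)\Big).$$
4. The *source set* $S(i|Z)$ is the set of coordinates of $\omega$ on which $\pi$ depends.

The active set contains the noise variables involved in the uncertainty about $X_i$ once $X_Z=z$ is known. The source set also contains those that change the form of this uncertainty. Both are determined by the mechanisms alone.

### 4.3. Theoretical analysis for residual independence

**Theorem 1 (Residual Independence).** *Under assumptions (i) and (ii), the following hold.*

*(a) We have $i\in K_i(z)\subseteq S(i|Z)$ for all $z$. For every $h\in\mathcal B$, the residual $R_{i|Z}$ is almost surely a function of $N_{S(i|Z)}$.*

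*(b) For generic noise, simultaneously for all $i\notin Z$ and $j\notin W$,*

$$R_{i|Z}\perp\!\!\!\perp R_{j|W}\iff S(i|Z)\cap S(j|W)=\emptyset.$$

See *Appendix* E for the proof. Thus the conclusion of the Darmois–Skitovich theorem holds for non-linear regression residuals, with generic noise in place of non-Gaussian noise. In particular, pairwise independent residuals are generically mutually independent.

### 4.4. A graphical criterion

Consider an ANM on $G$ with $C^2$ mechanisms $g_w$. A *pattern* specifies, for each node $w$, a set $\mathcal I_w$ of unordered pairs $\{a,b\}$ of its parents, where $a=b$ is allowed. The mechanisms *follow* the pattern if $\partial_a\partial_bg_w\equiv0$ for all $\{a,b\}\notin\mathcal I_w$. When $\{a,b\}\in\mathcal I_w$, we say that $b$ *modulates* the edge $a\to w$.

Linear models have no pairs, causal additive models have the pairs with $a=b$, and fully non-linear models have all pairs. We write $\mathrm{An}(A)$ for $A$ together with its ancestors in $G$.

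**Definition 3.** Restrict $G$ to $\mathrm{An}(\{i\}\cup Z)$ and delete all edges leaving $Z$. Let $K_G(i|Z)$ be the connected component of $i$ in this *pruned graph*, ignoring directions. Let $M$ be the set of nodes that modulate an edge of this component. Define

$$S_G(i|Z):=K_G(i|Z)\cup\mathrm{An}(M).$$

The pruning is the usual one for checking $d$-separation [4]. The new term is $\mathrm{An}(M)$.

**Theorem 2 (Graphical Criterion).** *Fix $G$ and a pattern.*

*(a) All mechanisms following the pattern satisfy $S(i|Z)\subseteq S_G(i|Z)$.*

*(b) There is a nonzero polynomial $\Delta$, with nonnegative coefficients, in the derivatives $\partial_ag_w$ for $a\in\mathrm{pa}(w)$ and $\partial_a\partial_bg_w$ for $\{a,b\}\in\mathcal I_w$, with the following property. If $\Delta\neq0$ at one point $x^*$, then for all $i\notin Z$,*

$$K_i(x_Z^*)=K_G(i|Z),\qquad S(i|Z)=S_G(i|Z).$$

*In that case, for generic noise,*

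$$R_{i|Z}\perp\!\!\!\perp R_{j|W}\iff S_G(i|Z)\cap S_G(j|W)=\emptyset.$$

See *Appendix* F for the proof.

**Remark.** We call mechanisms satisfying the condition in (b) *nondegenerate*. It suffices that the listed derivatives are all positive at one point. Random mechanisms are almost surely nondegenerate if these derivatives have a joint density at some fixed point.

## 5. Regression-based conditional independence test

### 5.1. From residuals to conditional independence

**Theorem 3 (Residual Covariance Determines CI).** *Under assumptions (i) and (ii), for generic noise, the following are equivalent for all pairwise disjoint $I,J,Z\subseteq V$:*

*(a) $X_I\perp\!\!\!\perp X_J\mid X_Z$;*

*(b) $\mathrm{Cov}(R_{i|Z},R_{j|Z})=0$ for all $i\in I$ and $j\in J$;*

*(c) $K_i(z)\cap K_j(z)=\emptyset$ for all $z$, $i\in I$ and $j\in J$.*

*In particular, independent residuals imply CI.*

See *Appendix* G for the proof.

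**Analysis.** The covariance in (b) is the average $\mathbb E[\mathrm{Cov}(X_i,X_j\mid X_Z)]$. One might hope to design mechanisms whose conditional covariances always cancel in this average. The theorem rules this out. For generic noise, the null hypothesis of the generalised covariance measure [19] is therefore exactly CI, just as zero partial correlation is in the Gaussian case.

### 5.2. From conditional independence to residuals

CI requires disjoint active sets, while residual independence requires disjoint source sets. In nondegenerate linear models $M=\emptyset$ and the two conditions coincide, in agreement with [17, Theorem 3]. In fully non-linear models they can be far apart.

**Corollary 1.** *Let $G$ have exactly one parentless node, and let the mechanisms be nondegenerate for the fully non-linear pattern. For generic noise and distinct $i,j\notin Z$, we have $R_{i|Z}\perp\!\!\!\perp R_{j|Z}$ if and only if, possibly after exchanging $i$ and $j$,*

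$$\mathrm{pa}(i)\subseteq Z\quad\text{and}\quad i\notin\mathrm{An}(Z\cup\{j\}).$$

These are the statements supplied directly by the *local* Markov property. Every other $d$-separation has dependent residuals.

**Example.** Let $X_1=N_1$ and $X_v=X_{v-1}^2+N_v$ for $2\le v\le d$, with $d\ge4$, Gaussian reference densities and generic noise. The mechanisms are nondegenerate at $(1,\dots,1)$. If $i<j$ and $Z$ has no node between them, then $i\in K_G(j|Z)$. Theorems 2 and 3 therefore show that the model is faithful.

We have $X_1\perp\!\!\!\perp X_4\mid X_2$, but $S(1|2)=\{1,2\}$ and $S(4|2)=\{1,2,3,4\}$, so the residuals are dependent. In general, for $i<j$, the residuals are independent exactly when $j-1\in Z\subseteq\{1,\dots,j-1\}\setminus\{i\}$. The number of such triples $(i,j,Z)$ is

$$\sum_{j=3}^d(j-2)2^{j-3}=(d-3)2^{d-2}+1.$$

The number of true CI triples is $2^{d-2}\sum_{i<j}(1-2^{-(j-i-1)})\sim d^22^{d-3}$. The ratio is asymptotic to $2/d$.

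**Analysis.** Any test that is consistent against residual dependence rejects the remaining true CI relations with probability tending to one. Better regression or a more powerful kernel cannot remove this error.

**Remark.** Theorem 4 of [17], quoted from [5], asserts Eq. (1) for faithful ANMs in which $Z$ is a cause of $X$ or $Y$. If the additive noise assumption refers to the structural equations, Proposition 2 and the example refute its two directions. It is correct under the stronger reading that the pair of regression errors is independent of $Z$.

## 6. Causal discovery

Although residual tests miss many CI relations, they find enough for the PC algorithm [21].

**Corollary 2.** *Consider a fully observed ANM with generic noise whose distribution is faithful to $G$. If each CI query is answered by whether $R_{i|Z}\perp\!\!\!\perp R_{j|Z}$, the PC algorithm returns the Markov equivalence class of $G$.*

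The next result holds in the general model (2), with arbitrary hidden confounders and mediators.

**Corollary 3.** *For generic noise, suppose that $R_{i|Z}\perp\!\!\!\perp X_j$ for each $j\in Z$. Then the regression function has a continuous version $m$, and almost surely*

$$\xi_i(N_H,z)=m(z)+R_{i|Z}\qquad\text{for all }z.$$

The left side is the value that $X_i$ would have taken under the intervention $X_Z=z$. Hence $|Z|$ independence relations among observed quantities certify that the regression gives the causal effect for each individual unit.

## 7. Conclusion

We have determined, for generic noise, both the independence relations among regression residuals and their relation to CI. Uncorrelated residuals characterize CI, while independent residuals characterize the stronger condition of disjoint source sets. These are statements about distributions. They do not give uniform finite-sample power, since a nonzero covariance can be arbitrarily small. We also leave open the completeness of the graphical criterion when the noise is exactly Gaussian and only the non-linear mechanisms are generic.

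## Appendix A. List of symbols and notations

| Symbol | Meaning |
|---|---|
| $x(\omega)$, $n(x)$ | solution map of Eq. (2) and its inverse |
| $H$ | complement of the regressor set $Z$ |
| $\xi(u,z)$, $\Gamma(u,z)$ | intervened solution and the noise $N_Z$ that reproduces it |
| $K_i(z)$, $\pi(\omega)$, $S(i\mid Z)$ | active set, profile and source set |
| $e_k$ | $k$-th coordinate vector |
| $\mathrm{TV}$ | total variation distance between laws |

## Appendix B. Proofs of Propositions 1 and 2

### B.1. Proof of Proposition 1

Let $\Phi_1,\Phi_2$ be certificates with $\Phi_1(h_1)\neq0$ and $\Phi_2(h_2)\ne0$. On a line through $h_1$ and $h_2$ both are nonzero analytic functions, so $\Phi_1\Phi_2$ is a certificate.

For a certificate $\Phi$, the set $\{\Phi\ne0\}$ is open. It is dense because $\Phi$ has isolated zeros on any line that meets it.

Let $\gamma$ be a Gaussian measure with full support. Its Cameron–Martin space is dense, and translations by its elements preserve $\gamma$-null sets [2, Theorems 2.4.5 and 3.6.1]. Take a dense sequence $(b_l)$ of such elements. The sets

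$$E_l=\{h:\Phi(h)=0,\ \Phi(h+b_l)\ne0\}$$

cover $\{\Phi=0\}$. For every $h$, the set of $t$ with $h+tb_l\in E_l$ is countable. Fubini's theorem gives $\gamma(E_l-tb_l)=0$ for almost every $t$, and hence $\gamma(E_l)=0$. □

### B.2. Proof of Proposition 2

The variables $Q_1(N_1)$ and $Q_2(N_2)$ are independent and uniform. Hence $C=\cos(2\pi[Q_1(N_1)-Q_2(N_2)])$ has mean zero and is independent of each of $N_1$ and $N_2$. The residuals are $N_2-\mathbb EN_2$ and $C+N_3-\mathbb EN_3$, which proves the pairwise independence.

The graph is complete, so we must exclude all marginal and conditional independences among $X_1,X_2,X_3$. Each of the three covariances equals $\mathrm{Cov}(X_1,\psi(X_1))$ or $\mathrm{Var}\,\psi(X_1)$, and both are positive.

Write $X_3=g(X_1,X_2)+N_3$ and $\theta_t(s)=Q_1(s)-Q_2(t-\psi(s))$. Since $0<\theta_0-\theta_1<1$, we have $g(s,0)=g(s,1)$ exactly when $\theta_0(s)+\theta_1(s)$ is an integer. This sum is continuous and increases by at least $2$ over $\mathbb R$. There are therefore $s_0,s_1$ with

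$$g(s_0,0)=g(s_0,1),\qquad g(s_1,0)\ne g(s_1,1).$$

So $\mathbb E[X_3|X_1,X_2]$ depends on both arguments. This excludes $X_3\perp\!\!\!\perp X_2\mid X_1$ and $X_3\perp\!\!\!\perp X_1\mid X_2$.

If $X_1\perp\!\!\!\perp X_2\mid X_3$, the continuous positive joint density satisfies

$$p(s_1,0,y)\,p(s_0,1,y)=p(s_1,1,y)\,p(s_0,0,y).$$

The density $q_3$ of $N_3$ then obeys $q_3(y-g(s_1,0))=c\,q_3(y-g(s_1,1))$ for all $y$ and some constant $c$. Integration gives $c=1$, so $q_3$ is periodic, which is impossible. □

## Appendix C. Reduction to finitely supported noise

A *residual moment* is a quantity $\mathbb E[R_{i|Z}^aR_{j|W}^b]$ with integers $a,b\ge0$, regarded as a function of the law of $X$. In this appendix, $\Phi$ is a polynomial in finitely many residual moments.

**Lemma 1 (Stability).** *Let $P_l,P_l'$ be laws on $\mathbb R^d$ whose moments of each order are bounded uniformly in $l$. If $\mathrm{TV}(P_l,P_l')\to0$, then $\Phi(P_l)-\Phi(P_l')\to0$.*

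**Proof.** The residual moments are uniformly bounded, so it suffices to treat one of them. Drop the index $l$ and let $\bar P=(P+P')/2$. By symmetry it suffices to compare $P$ with $\bar P$. Write $dP/d\bar P=1+s$. Then $|s|\le1$ and $\mathbb E_{\bar P}s^2\to0$.

Let $R,\bar R$ be the residual functions of $X_i$ on $X_Z$ under $P,\bar P$. Since $P\le2\bar P$, both are bounded in every $L^r(P)$. The sign $\sigma$ of $\bar R-R$ is a function of $X_Z$, so

$$\mathbb E_P|\bar R-R|=\mathbb E_P[\sigma\bar R]=\mathbb E_{\bar P}[\sigma\bar Rs]\to0.$$

By interpolation, $\bar R-R\to0$ in every $L^r(P)$. The same holds for the second pair of residuals $R',\bar R'$. Therefore

$$\mathbb E_P[R^aR'^b]=\mathbb E_{\bar P}[(1+s)\bar R^a\bar R'^b]+o(1)=\mathbb E_{\bar P}[\bar R^a\bar R'^b]+o(1).\qquad\square$$

Conditional expectations are not continuous under weak convergence, so we cannot approximate discrete noise arbitrarily. The next proof removes the smoothing one coordinate at a time. It uses a nearly scale-invariant smoothing variable, whose observed size reveals almost nothing about the hidden state.

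**Lemma 2 (Transfer).** *If $\Phi\ne0$ for some independent, finitely supported noise variables in Eq. (2), then $h\mapsto\Phi(q^h)$ is a certificate.*

**Proof.** Continuity follows from Lemma 1.

**Analyticity.** Fix $h,h'\in\mathcal B$, take expectations under $q^h$, and let $\eta=\sum_vh_v'(N_v)$. Under $q^{h+th'}$ the regression function is

$$m_t=\frac{\mathbb E[X_ie^{t\eta}\mid X_Z]}{\mathbb E[e^{t\eta}\mid X_Z]}.$$

For complex $t$ with $|t|\,\|\eta\|_\infty<1/4$, we have $|e^{t\eta}-1|<1/3$. Computed from a regular conditional distribution, $m_t$ is thus holomorphic, with $|m_t|\le2\,\mathbb E[|X_i|\mid X_Z]$. A residual moment has the form

$$\mathbb E\big[e^{t\eta}(X_i-m_t)^a(X_j-m_t')^b\big]\big/\,\mathbb E e^{t\eta}.$$

It is holomorphic near $t=0$ by domination. Since $h$ is arbitrary, $\Phi$ is analytic on every line.

**Nonvanishing.** Suppose that $\Phi(q^h)=0$ for all $h$. We prove the following statement by induction on $k$. The case $k=d$ is the desired contradiction.

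$(\ast_k)$ $\Phi=0$ whenever $N_1,\dots,N_k$ are finitely supported and each remaining $N_v$ has a continuous, compactly supported density $r_v$.

For $k=0$, take $h_v=\log(1+lr_v/q_v^0)$. Then $q_v^h=(q_v^0+lr_v)/(l+1)$ converges to $r_v$ in total variation and is bounded by a fixed multiple of $q_v^0$. Lemma 1 applies.

Now assume $(\ast_{k-1})$, take $N$ as in $(\ast_k)$, and let $X=x(N)$. Let $U$ be independent of $N$, with a continuous, compactly supported density. For $\delta>0$ put

$$X^\delta=x(N+\delta Ue_k),\qquad Y^\delta=X+\delta Ue_k.$$

By $(\ast_{k-1})$, $\Phi(X^\delta)=0$.

*Step 1: $\Phi(Y^\delta)\to\Phi(X)$ as $\delta\to0$.* If $k\notin Z$, then $Y_Z^\delta=X_Z$. If $k\in Z$ and $\delta$ is small, then $Y_Z^\delta$ determines $(X_Z,U)$, because $X_k$ takes finitely many values. In both cases $\mathbb E[X_i|Y_Z^\delta]=\mathbb E[X_i|X_Z]$. So the residuals of $Y^\delta$ equal those of $X$, apart from an added term $\delta(U-\mathbb EU)$ when $i=k$.

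*Step 2: comparison of the two laws.* Let $c>0$ range over the finitely many values of the noise derivative of $f_k$ at $(X_1,\dots,X_{k-1},N_k)$. We claim that

$$\limsup_{\delta\to0}\mathrm{TV}(X^\delta,Y^\delta)\le\max_c\mathrm{TV}(cU,U).\tag{4}$$

Condition on $N_1,\dots,N_k$. Then $X_k^\delta=X_k+\delta T_\delta(U)$, where $T_\delta(t)\to ct$ locally in $C^1$. The density of $T_\delta(U)$ converges pointwise to that of $cU$, hence in total variation by Scheffé's lemma.

Given the first $k$ coordinates, the others have density $\prod_{v>k}r_v(n_v)\,\partial n_v/\partial x_v$. Again by Scheffé's lemma, this law is continuous in total variation as a function of the first $k$ coordinates. For $X^\delta$ these coordinates converge to $(X_1,\dots,X_k)$, uniformly in $U$. For $Y^\delta$ the last $d-k$ coordinates are drawn from the law at $(X_1,\dots,X_k)$ itself, independently of $U$. This proves Eq. (4).

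*Step 3: choice of $U$.* Let $U_0$ have a continuous, compactly supported density, and put $U_l=\exp(lU_0)$ for $l\ge1$. Then

$$\mathrm{TV}(cU_l,U_l)=\mathrm{TV}(U_0+l^{-1}\log c,\ U_0)\to0.$$

By Steps 1 and 2 we can choose $\delta_l$ so that $\delta_lU_l\le1$, $\Phi(Y^{\delta_l})\to\Phi(X)$ and $\mathrm{TV}(X^{\delta_l},Y^{\delta_l})\to0$. All these laws are supported in one compact set. Lemma 1 gives $\Phi(X)=0$. □

## Appendix D. Residuals on finite grids

A *grid* is a product $\Omega=\prod_v\Omega_v$ of finite nonempty subsets of $\mathbb R$. For each $v$, introduce a group of indeterminates $(p_{v,t})_{t\in\Omega_v}$. For $B\subseteq V$, $A\subseteq\Omega_B$ and $\varphi:A\to\mathbb R$, put

$$p^\omega=\prod_{v\in B}p_{v,\omega_v},\qquad\Lambda_A[\varphi]=\sum_{\omega\in A}\varphi(\omega)p^\omega,\qquad\Lambda_A=\Lambda_A[1].$$

Positive values of $p$, normalized within each group, define independent noise on $\Omega$. We write $F_B$ for the projection of a set $F$ to the coordinates in $B$.

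### D.1. Factorization

**Lemma 3 (cf. [6]).** *For nonempty $F\subseteq\Omega$, there is a unique partition of $V$ into sets $B$, called the factors of $F$, such that $F=\prod_BF_B$ and each $\Lambda_{F_B}$ is irreducible over $\mathbb R$. Moreover:*

*(a) $F=F_T\times F_{V\setminus T}$ if and only if $T$ is a union of factors;*

*(b) for a factor $B$, $\Lambda_{F_B}$ divides $\Lambda_F[\varphi]$ if and only if $\varphi$ does not depend on its $F_B$-component.*

**Proof.** The polynomial $\Lambda_F$ is homogeneous of degree one in each group. Its irreducible divisors are homogeneous in each group too, so each group occurs in exactly one of them. This defines the partition.

A product of polynomials in disjoint variables has no cancellation. Since all nonzero coefficients of $\Lambda_F$ equal one, $F=\prod_BF_B$ and the irreducible divisors are constant multiples of the $\Lambda_{F_B}$. Unique factorization gives uniqueness and (a).

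If $\Lambda_F[\varphi]=\Lambda_{F_B}Q$, then $Q$ involves no group in $B$, by degree. Comparing coefficients shows that $\varphi$ does not depend on the $F_B$-component. The converse is immediate. □

The *fibres* of $\Omega$ are the nonempty sets $F=\{\omega\in\Omega:x_Z(\omega)=z\}$. At $\omega\in F$, the value of $R_{i|Z}$ is the rational function

$$\rho(\omega)=\frac{\Lambda_F[x_i(\omega)-x_i]}{\Lambda_F}=\frac{\Lambda_{F_K}[x_i(\omega)-x_i]}{\Lambda_{F_K}},\tag{5}$$

where $K$ is the union of the factors on which $x_i|_F$ depends. By Lemma 3(b), the last fraction is in lowest terms.

A grid *resolves* $z$ if two conditions hold:

- every dependence of a function $\Gamma_v(\cdot,z)$ or $\xi_j(\cdot,z)$ on a coordinate is witnessed by two points of $\Omega_H$;
- $\Gamma_v(\Omega_H,z)\subseteq\Omega_v$ for all $v\in Z$.

Finitely many values $z$ can be resolved by one grid containing any prescribed finite set: choose $\Omega_H$ first and $\Omega_Z$ second.

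**Lemma 4.** *If $\Omega$ resolves $z$, the factors of its fibre $F$ over $z$ are the blocks at $z$, and $K=K_i(z)$ in Eq. (5).*

**Proof.** By Eq. (3), $F$ is the graph of $\Gamma(\cdot,z)$ over $\Omega_H$. It therefore splits as a product along any union of blocks.

Conversely, suppose that a splitting separates $a\in H$ from $v\in Z$, where $\Gamma_v(\cdot,z)$ depends on $u_a$. Take witnesses $u,u'\in\Omega_H$. Combine the side containing $v$ of the point over $u$ with the side containing $a$ of the point over $u'$. The result has $H$-coordinates $u'$ and $v$-coordinate $\Gamma_v(u,z)\ne\Gamma_v(u',z)$. It is not in $F$, a contradiction.

Lemma 3(a) now identifies the factors. The last claim follows because $x_i=\xi_i(\cdot,z)$ on $F$. □

### D.2. Residuals determine profiles

**Lemma 5.** *If $\pi(\omega)\ne\pi(\omega')$, there is a grid containing $\omega,\omega'$ such that $\rho(\omega)\ne\rho(\omega')$ as rational functions on it and on every larger grid.*

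**Proof.** Let $z=x_Z(\omega)$ and $z'=x_Z(\omega')$. Choose a grid that contains both points and resolves $z,z'$, with corresponding fibres $F,F'$. If $K_i(z)=K_i(z')$, also require $\Omega_H$ to contain a point at which corresponding functions in the two profiles differ.

Suppose that $\rho(\omega)=\rho(\omega')$. The reduced denominators in Eq. (5) are proportional, and hence equal. By Lemma 4, $K_i(z)=K_i(z')=:K$ and $F_K=F_K'$. Thus $\Gamma_v(\cdot,z)=\Gamma_v(\cdot,z')$ on $\Omega_H$ for $v\in K\cap Z$. The numerators are equal too, so

$$\xi_i(\cdot,z)-x_i(\omega)=\xi_i(\cdot,z')-x_i(\omega')\quad\text{on }\Omega_H.$$

This contradicts the choice of the grid. Equality on a larger grid would give equality on this one, by setting the additional indeterminates to zero. □

### D.3. Conditional covariances cannot cancel

For functions $\varphi,\varphi'$ on $\Omega$, define

$$\Psi_\Omega=\sum_{F\text{ fibre}}\left(\Lambda_F[\varphi\varphi']-\frac{\Lambda_F[\varphi]\Lambda_F[\varphi']}{\Lambda_F}\right).$$

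For positive $p$, the ratio $\Psi_\Omega/\Lambda_\Omega$ is the expected conditional covariance of $\varphi,\varphi'$ given $X_Z$. Call a grid *linked* if some fibre has a factor on which both $\varphi$ and $\varphi'$ depend.

**Lemma 6.** *Every linked grid contains a grid $\Omega$ with $\Psi_\Omega\not\equiv0$.*

**Proof.** Let $\Omega$ be a linked subgrid that is minimal under inclusion. Choose a fibre and a factor $B$ witnessing this, and let $A$ be the projection of that fibre to $B$. Then $\Lambda_A$ is irreducible. We show that $\Psi_\Omega$ has a pole along $\Lambda_A$.

List all fibres of the form $F_l=A\times C_l$, $1\le l\le r$, on which both functions depend on the $A$-component. The sets $C_l\subseteq\Omega_{V\setminus B}$ are nonempty and disjoint. If $B=V$, then $r=1$ and $C_1$ consists of the empty tuple.

**Step 1: consequences of minimality.** Fix $l$. Take any $b,b'\in C_l$ for which $\varphi(\cdot,b)$ and $\varphi'(\cdot,b')$ are nonconstant on $A$. The subgrid

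$$\Omega_B\times\prod_{v\notin B}\{b_v,b_v'\}$$

is linked, since its intersection with $F_l$ still has the factor $B$ and both functions depend on it. By minimality, $\Omega_v=\{b_v,b_v'\}$ for all $v\notin B$.

Hence each admissible $b$ determines $b'$, and conversely. Both are therefore unique, and we call them $b_l,b_l'$. The monomial $\mu=p^{b_l}p^{b_l'}$ does not depend on $l$.

Since $\varphi(\cdot,b)$ is constant on $A$ for $b\in C_l\setminus\{b_l\}$, and similarly for $\varphi'$, we have

$$\Lambda_{F_l}[\varphi]\,\Lambda_{F_l}[\varphi']\equiv\mu\,\alpha_l\alpha_l'\pmod{\Lambda_A},\tag{6}$$

where $\alpha_l=\Lambda_A[\varphi(\cdot,b_l)]$ and $\alpha_l'=\Lambda_A[\varphi'(\cdot,b_l')]$. Neither $\alpha_l$ nor $\alpha_l'$ is divisible by $\Lambda_A$: each has the same degree as $\Lambda_A$ and is not a constant multiple of it.

**Step 2: the pole survives.** By Lemma 3, the term of each unlisted fibre can be written with a denominator coprime to $\Lambda_A$. If $\Psi_\Omega\equiv0$, it follows that $\Lambda_A$ divides

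$$\sum_l\Lambda_{F_l}[\varphi]\,\Lambda_{F_l}[\varphi']\prod_{k\ne l}\Lambda_{C_k}.$$

Let $\mathbb D=\mathbb R[p_{v,t}:v\in B]/(\Lambda_A)$, which is an integral domain. Using Eq. (6) and cancelling $\mu$, we obtain

$$\sum_l\alpha_l\alpha_l'\prod_{k\ne l}\Lambda_{C_k}=0$$

as a polynomial over $\mathbb D$ in the groups outside $B$.

Order the monomials lexicographically. Since the $C_l$ are disjoint, the $\Lambda_{C_l}$ have distinct leading monomials. So do the $r$ products $\prod_{k\ne l}\Lambda_{C_k}$. The largest of these leading monomials occurs in only one product. Its coefficient in the sum is some $\alpha_l\alpha_l'$, which is nonzero in $\mathbb D$. This is a contradiction. □

## Appendix E. Proof of Theorem 1

### E.1. The active set lies in the source set

By (i), $\xi_i(\cdot,z)$ depends on $u_i$, so $i\in K_i(z)$. Suppose that $k\in K_i(z)$ but $\pi$ does not depend on $\omega_k$. Let $\omega=(u,\Gamma(u,z))$ for an arbitrary $u$. Change its $k$-th coordinate to obtain $\omega'$, and put $u'=\omega_H'$ and $z'=x_Z(\omega')$. Evaluating the equal profiles at $u'$ gives

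$$\Gamma_v(u',z)=\Gamma_v(u',z')=\omega_v'\quad(v\in K_i(z)\cap Z),\qquad\xi_i(u',z)=\xi_i(u,z).$$

If $k\in Z$, then $u'=u$ and we get $\omega_k=\omega_k'$, a contradiction. If $k\in H$, then $\omega_v'=\Gamma_v(u,z)$. So neither $\xi_i(\cdot,z)$ nor any $\Gamma_v(\cdot,z)$ with $v\in K_i(z)\cap Z$ depends on $u_k$. This contradicts $k\in K_i(z)$.

### E.2. The residual is a function of its sources

Fix $q=q^h$ and let $D_v=\partial\Gamma_v/\partial z_v$, which is positive and continuous by (i). The joint density of $(N_H,X_Z)$ is

$$\prod_{a\in H}q_a(u_a)\prod_{v\in Z}q_v(\Gamma_v(u,z))\,D_v(u,z).\tag{7}$$

Call $z$ *regular* if $1+|\xi_i|$ is integrable in $u$ against Eq. (7), and each $D_v(\cdot,z)$ depends only on coordinates on which $\Gamma_v(\cdot,z)$ depends.

Almost every $z$ is regular. Integrability follows from Fubini's theorem. For the other condition, let $E$ be the Borel set of $z$ at which $D_v$ depends on $u_a$ but $\Gamma_v$ does not. For $z\in E$, take $u,u'$ witnessing the dependence of $D_v$. The function

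$$t\mapsto\Gamma_v(u,z+te_v)-\Gamma_v(u',z+te_v)$$

has a simple zero at $t=0$. Thus $E$ meets every line in direction $e_v$ in isolated points, and is null.

For regular $z$, the density (7) factorizes in $u$ over the blocks at $z$. Put $K=K_i(z)$ and $C=K\setminus Z$. At a point $\omega$ with $x_Z(\omega)=z$, the residual equals

$$-\frac{\int(\xi_i(u,z)-x_i(\omega))\,w_z(u)\,du_C}{\int w_z(u)\,du_C},\qquad w_z=\prod_{a\in C}q_a\prod_{v\in K\cap Z}q_v(\Gamma_v)D_v.\tag{8}$$

Let $\omega,\omega'$ agree on $S(i|Z)$ and have regular values $z,z'$. Their profiles are equal. To see that Eq. (8) has the same value at both points, it remains to show that $D_v(\cdot,z)$ and $D_v(\cdot,z')$ are proportional for $v\in K\cap Z$.

Put $z(t)=x_Z(\omega+te_v)$ and $z'(t)=x_Z(\omega'+te_v)$. The shifted points still have equal profiles. A witnessed dependence persists under small changes of $z$, so $v\in K_i(z(t))$ for small $t$. Hence

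$$\Gamma_v(\cdot,z(t))=\Gamma_v(\cdot,z'(t)).$$

Now $\Gamma_v$ involves only the coordinates $z_w$ with $w\le v$. Among these, only $z_v(t)$ and $z_v'(t)$ move, and they have positive derivatives. Differentiating at $t=0$ gives the proportionality.

Thus resampling the noise outside $S(i|Z)$ leaves the residual unchanged almost surely. Its conditional variance given $N_{S(i|Z)}$ is zero, which proves (a).

### E.3. A shared source forces dependence

Disjoint source sets give independence by (a). Suppose instead that $k\in S(i|Z)\cap S(j|W)$. Let $\rho,\tilde\rho$ be the rational functions (5) for the two residuals. By Lemma 5, there is one grid $\Omega$ containing pairs $\omega,\omega'$ and $\tilde\omega,\tilde\omega'$, each differing only in coordinate $k$, such that $\rho(\omega)\ne\rho(\omega')$ and $\tilde\rho(\tilde\omega)\ne\tilde\rho(\tilde\omega')$.

Using equality of rational functions, define

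$$A=\{y\in\Omega:\rho(y)=\rho(\omega)\},\qquad\tilde A=\{y\in\Omega:\tilde\rho(y)=\tilde\rho(\tilde\omega)\}.$$

The indicators of both sets depend on coordinate $k$. On a dense open set of positive $p$, distinct members of these finite families of rational functions take distinct values. For such $p$, the sets $A$ and $\tilde A$ are level sets of the two residuals. If the residuals were independent for all such $p$, we would have the polynomial identity

$$\Lambda_{A\cap\tilde A}\,\Lambda_\Omega=\Lambda_A\,\Lambda_{\tilde A}.$$

The irreducible form $\sum_tp_{k,t}$ divides $\Lambda_\Omega$, so it would divide $\Lambda_\Omega[1_A]$ or $\Lambda_\Omega[1_{\tilde A}]$. This contradicts Lemma 3(b) with $F=\Omega$.

The residuals are therefore dependent for some finitely supported noise. They take finitely many values, so polynomial interpolation gives $a,b$ with $\mathrm{Cov}(R_{i|Z}^a,R_{j|W}^b)\ne0$. By Lemma 2, this covariance is a certificate. There are finitely many choices of $(i,Z,j,W)$, and Proposition 1 completes the proof of (b). □

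## Appendix F. Proof of Theorem 2

Write $K=K_G(i|Z)$ and $C=K\setminus Z$. Every parent of a node in $K$ lies in $C\cup Z$.

### F.1. Soundness

Fix $\omega$, and put $x=x(\omega)$ and $z=x_Z$. Let $y_a=\xi_a(u,z)-x_a$ for $a\in C$, and $y_a=0$ otherwise. For $w\in K$, define

$$L_w(y)=g_w(x+y)-g_w(x)=\sum_{a\in C\cap\mathrm{pa}(w)}y_a\int_0^1\partial_ag_w(x+ty)\,dt.$$

The derivative $\partial_ag_w$ depends only on modulators of $a\to w$. So $L_w$ depends on $x$ only through $x_M$. The structural equations become

$$y_w=L_w(y)+u_w-\omega_w\quad(w\in C),\qquad\Gamma_v(u,z)=\omega_v-L_v(y)\quad(v\in K\cap Z).$$

Solving them in order shows that $y_i$ and these $\Gamma_v$ are functions of $u_C$ determined by $(\omega_K,x_M)$.

For $v\in Z\setminus K$, the function $\Gamma_v(\cdot,z)$ involves only nodes in the component of $v$ in the pruned graph. Hence $K_i(z)\subseteq K$, and the entire profile is determined by $(\omega_K,x_M)$. Since $x_M$ is a function of $\omega_{\mathrm{An}(M)}$, part (a) follows.

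### F.2. Completeness

Let $\beta_{aw}$ and $\gamma_{w,ab}$ stand for $\partial_ag_w$ and $\partial_a\partial_bg_w$. For $v\in Z\cup\{i\}$, let $T_{av}$ be the sum, over directed paths from $a$ to $v$ in the pruned graph, of the products of their edge variables $\beta$. Let $\tau_{kb}$ be the corresponding sum for paths from $k$ to $b$ in $G$. A path of length zero contributes one. For $a\in C$, the chain rule gives

$$\frac{\partial\xi_i}{\partial u_a}=T_{ai},\qquad\frac{\partial\Gamma_v}{\partial u_a}=-T_{av}\quad(v\in Z),\qquad\frac{\partial x_b}{\partial\omega_k}=\tau_{kb}.\tag{9}$$

The derivative of $T_{av}(x(\omega))$ with respect to $\omega_k$ is

$$\dot T_{avk}=\sum_{c\to w}\ \sum_{b:\{c,b\}\in\mathcal I_w}\frac{\partial T_{av}}{\partial\beta_{cw}}\,\gamma_{w,cb}\,\tau_{kb}.$$

These polynomials have nonnegative coefficients. Let $\Delta$ be the product of all nonzero polynomials among the $T_{av}$ and $\dot T_{avk}$, over all $(i,Z)$. Suppose that $\Delta\ne0$ at $x^*$, and put $z^*=x_Z^*$ and $\omega^*=n(x^*)$.

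**The nodes of $K$.** Consider an edge $a\to w$ of the component. In the pruned graph, $w$ has a directed path, possibly of length zero, to some $v\in Z\cup\{i\}$. Both $T_{av}$ and $T_{wv}$ are then nonzero at $x^*$. If $v=i$, Eq. (9) puts both $a$ and $w$ in $K_i(z^*)$. If $v\in Z$, it puts both in the block of $v$.

In either case, $a\in K_i(z^*)$ if and only if $w\in K_i(z^*)$. Since $K$ is connected and $i\in K_i(z^*)\subseteq K$, we get $K_i(z^*)=K$. Theorem 1(a) gives $K\subseteq S(i|Z)$.

**The ancestors of $M$.** Let $k\in\mathrm{An}(M)\setminus K$. Choose an edge $a\to w$ of the component with a modulator $b$ such that $k\in\mathrm{An}(b)$, and choose $v$ as above. The polynomial $\dot T_{avk}$ contains the nonzero summand $T_{wv}\gamma_{w,ab}\tau_{kb}$. It is therefore a factor of $\Delta$, and is nonzero at $x^*$.

Suppose that $k\notin S(i|Z)$. The profile is then constant along $\omega^*+te_k$. Its functions depend only on $u_C$, and the $C$-coordinates do not move along this line. By Eq. (9), $T_{av}(x(\omega^*+te_k))$ is constant in $t$. This contradicts $\dot T_{avk}(x^*)\ne0$.

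Hence $S(i|Z)=S_G(i|Z)$. The final assertion follows from Theorem 1(b). □

## Appendix G. Proof of Theorem 3

The implication (a) ⇒ (b) holds for every distribution with finite second moments.

Suppose that (c) holds. Then $\xi_I(\cdot,z)$ and $\xi_J(\cdot,z)$ are functions of disjoint unions of blocks. For almost every $z$, the density (7) factorizes over the blocks, as shown in *Appendix* E.2. This proves (a) for every $h$.

For (b) ⇒ (c), suppose that $K_i(z)\cap K_j(z)\ne\emptyset$ for some $z$. By Lemma 4, a grid resolving $z$ is linked for $\varphi=x_i$ and $\varphi'=x_j$. Lemma 6 gives a subgrid $\Omega$ with $\Psi_\Omega\not\equiv0$. So $\mathbb E[R_{i|Z}R_{j|Z}]\ne0$ for some finitely supported noise. By Lemma 2, this covariance is a certificate. Applying Proposition 1 to the finitely many such triples $(i,j,Z)$ proves the theorem. □

## Appendix H. Proofs of the corollaries

**Proof of Corollary 1.** We have $K_G(i|Z)=\{i\}$ exactly when $\mathrm{pa}(i)\subseteq Z$ and $i\notin\mathrm{An}(Z)$. In that case $S_G(i|Z)=\{i\}$. Otherwise the component has an edge, so $M\ne\emptyset$ and $S_G(i|Z)$ contains the parentless node. Disjointness thus requires one component to be a singleton, say that of $i$.

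If $i\notin\mathrm{An}(j)$, then $i\notin\mathrm{An}(Z\cup\{j\})\supseteq S_G(j|Z)$, and the sets are disjoint. If $i\in\mathrm{An}(j)$, a directed path from $i$ to $j$ avoids $Z$, so $i\in K_G(j|Z)$. Theorem 2 finishes the proof. □

**Proof of Corollary 2.** By Theorem 3 and faithfulness, every accepted query is a $d$-separation. So no true edge is removed.

For nonadjacent nodes, name them $i,j$ so that $j$ is not a descendant of $i$. Then $R_{i|\mathrm{pa}(i)}=N_i-\mathbb EN_i$, while $R_{j|\mathrm{pa}(i)}$ is a function of non-descendants of $i$. These residuals are independent, so the edge is removed at the latest when $\mathrm{pa}(i)$ is tried. The skeleton is thus correct and all recorded separating sets are $d$-separators. This is all that the orientation phase requires [21]. □

**Proof of Corollary 3.** By Theorem 1, $S(i|Z)$ is disjoint from $\bigcup_{j\in Z}S(j|\emptyset)$, which contains $Z$. Fix $u^0$. The points $(u^0,\Gamma(u^0,z))$ then have the same profile for all $z$. Hence

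$$\xi_i(u,z)=\xi_i(u^0,z)+r(u)$$

for a function $r$ that does not involve $z$.

The function $r$ depends only on coordinates in $K_i(z)\subseteq S(i|Z)$, so $r(N_H)\perp\!\!\!\perp X_Z$ by Theorem 1(a). It is integrable, being one of two independent summands of $X_i$. Therefore $m(z)=\xi_i(u^0,z)+\mathbb Er(N_H)$ is a continuous regression function, and $R_{i|Z}=r(N_H)-\mathbb Er(N_H)$. □
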